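\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\out}{\mathsf{out}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\scope}{\mathsf{sc}}

\begin{document}

\title{Inter-Neuron Factoring and Resolution Size: A Nearly Tight Trade-off for Random Binarized Layers with Many Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Inter-neuron factoring lets the neurons of a Binarized Neural Network (BNN) share counting circuits. We ask how much it can shorten resolution proofs of safety. Take a fully connected layer with random weights, an even number $m$ of neurons and polynomially many inputs $n\ge m^{12}$. Let the risk be that all outputs reach a threshold slightly above the largest attainable one. For counters that work on intervals of a fixed input order, we prove that with high probability the best choice of $k\le m$ factorings gives proofs whose size has logarithm $m/(k+1)$, up to polylogarithmic factors. Linearly many factorings thus turn exponential proofs into quasi-polynomial ones, and they can be computed in polynomial time. In the same setting, every choice of $m/2$ factorings that maximizes the circuit saving leaves all proofs exponential in $m$.
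\end{abstract}

\section{Introduction}

Binarized Neural Networks~\cite{bnn} restrict weights and activations to $\pm1$. A neuron then only counts how many inputs agree with its weights. This makes BNNs cheap to run, and it allows their safety to be checked by SAT solvers~\cite{cnhr,naro}.

Cheng, N\"uhrenberg, Huang and Ruess~\cite{cnhr} observed that neurons whose weights agree on a set of inputs can share a counter for that set. They called this \emph{factoring}, proved that maximizing the resulting saving is NP-hard, and found that heuristic factorings speed up verification. They also met a timeout on a property which they suspected to lie near the border between satisfiable and unsatisfiable instances.

The saving measures the size of a circuit, whereas the aim is to shorten verification. Two questions therefore remain. How much can $k$ factorings shorten a proof of safety? And does a large saving lead to the factorings that help?

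We answer both questions for resolution, the proof system behind clause-learning solvers, in the following setting. The layer has random weights, an even number $m$ of neurons and polynomially many inputs $n\ge m^{12}$. The risk is that all outputs reach a threshold slightly above the border. Counters work on intervals of the given input order, as sequential counters, totalizers and trees of ripple-carry adders do. With high probability, the size $S_k$ of the shortest proof under the best choice of $k\le m$ factorings satisfies
\[
\Omega\Big(\frac{m}{(k+1)\log m}\Big)-1\;\le\;\log S_k\;\le\;O\Big(\frac{m\log^2 m}{k+1}\Big).
\]
Up to logarithmic factors, $k$ shared counters divide the \emph{exponent} by $k+1$.

The upper bound holds for arbitrary weights, provided that the linear programming relaxation proves safety with small multipliers. The factorings are read off from these multipliers. The lower bound holds against all $k$ factorings, even when they are chosen with full knowledge of the weights. Finally, for $k=m/2$ the factorings of maximum saving need proofs of size $2^{\Omega(m)}$, while ours need only $2^{O(\log^2m)}$.

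Section~\ref{sec.prelim} fixes notation. Section~\ref{sec.main} describes the encodings and states the results, and Section~\ref{sec.eval} compares the bounds. Sections~\ref{sec.related} and~\ref{sec.concl} discuss earlier work and open questions. All proofs are in the appendix.

\section{Preliminaries}\label{sec.prelim}

A fully connected \emph{layer} is a matrix $W\in\{\pm1\}^{m\times n}$ with rows $w_1,\dots,w_m$, where $2\le m\le n$. On input $x\in\{\pm1\}^n$, neuron $i$ computes $\out_i(x)=\langle w_i,x\rangle$. As in the experiments of~\cite{cnhr}, the risk is that several outputs are large at once:
\[
\phi_{risk}\;:=\;\out_1\ge\theta_1\wedge\dots\wedge\out_m\ge\theta_m .
\]
Biases are absorbed into the thresholds. The layer is \emph{safe} if no input satisfies $\phi_{risk}$. Put
\[
L=\sum_{j=1}^n\Big|\sum_{i=1}^m w_{ij}\Big| .
\]
Since $\sum_i\out_i(x)\le L$, the layer is safe when all thresholds exceed $L/m$.

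\begin{definition}[factoring and saving~\cite{cnhr}]
A \emph{factoring} is a pair $(I,J)$ of a set $I$ of at least two neurons and a set $J$ of inputs on which these neurons have equal weights. Its \emph{saving} is $(|I|-1)|J|$. A \emph{$k$-factoring} is a set of at most $k$ factorings whose sets $I\times J$ are pairwise disjoint. Its saving is the sum of their savings.
\end{definition}

A $k$-factoring splits the weights into \emph{units}, which are vectors in $\{0,\pm1\}^n$. The \emph{shared unit} of $(I,J)$ equals the common weights on $J$ and is zero elsewhere. The \emph{units of neuron $i$} are the shared units with $i\in I$, together with the \emph{residual unit} obtained by subtracting them from $w_i$. The \emph{prefix sum} of a vector $u$ at position $t$ is $\sum_{j\le t}u_jx_j$.

A \emph{refutation} of a CNF derives the empty clause by resolution, and its \emph{size} is its number of clauses. A clause-learning solver without additional reasoning rules produces a refutation of size polynomial in its running time~\cite{bks}. We write $\log$ for the binary logarithm.

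\section{Resolution Proofs for Factored Layers}\label{sec.main}

\subsection{From factorings to CNF}

Our upper bound uses ordinary counting circuits.

\begin{definition}[standard encoding]\label{def.std}
Fix any binary tree with leaves $1,\dots,n$ in this order. For each unit $u$ and each node, a \emph{number} counts the leaves $j$ below the node with $u_jx_j=1$. At a leaf it is a literal or a constant, and at an inner node it is the output of an adder. Each neuron sums the root numbers of its units by further adders, and a comparator asserts $\out_i\ge\theta_i$.

Numbers are either binary, with Tseitin-encoded ripple-carry adders and comparators, or unary, with the totalizer clauses~\cite{bb} in both directions.
\end{definition}

Sequential counters~\cite{sinz,naro} arise when each inner node has a leaf as its right child. Our lower bounds allow much more.

\begin{definition}[local encoding]
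A CNF is a \emph{$c$-local encoding} of a factored layer and of $\phi_{risk}$ if its clauses have at most $c$ literals, and each variable $\xi$ has an intended value $\xi(x)$ such that:
\begin{enumerate}
\item For each $\xi$ there are a neuron and at most $c$ positions such that $\xi(x)$ is determined by the prefix sums of the units of this neuron at these positions.
\item For each clause there is a neuron $i$ such that the intended values satisfy the clause whenever $\out_i(x)\ge\theta_i$.
\end{enumerate}
\end{definition}

The size of a local encoding is unrestricted, so it may contain any number of redundant variables and clauses of this form. Standard encodings are $4$-local. So are encodings that count each unit by an odd--even merge sorting network~\cite{es}, because a wire inside a merger is determined by the counts of two adjacent intervals.

\subsection{The effect of shared counters}

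By Farkas' lemma, $\phi_{risk}$ has no solution in $[-1,1]^n$ exactly when there are multipliers $\lambda_i\ge0$ with
\begin{equation}\label{eq.farkas}
\sum_i\lambda_i\theta_i>\Big\|\sum_i\lambda_iw_i\Big\|_1 .
\end{equation}
Factoring makes such a certificate available to resolution.

\begin{theorem}[Upper bound]\label{thm.upper}
Let $W$ be any layer, and let integers $0\le\lambda_i\le\Lambda$ satisfy~\eqref{eq.farkas}. Given these and $0\le k\le m$, one can compute in polynomial time a $k$-factoring for which every standard encoding has a refutation of size $n^{O(m\log(m\Lambda)/(k+1))}$.
\end{theorem}

The proof adds up the inequalities of the neurons along a tree. It stores the binary digits of the coefficients of each partial sum in shared counters. This is always possible because, on every input, two out of any three neurons have the same weight.

For the lower bounds, a \emph{random layer} has independent uniform weights, $m$ even and $m^{12}\le n\le2^m$. ``With high probability'' means with probability tending to $1$ as $m\to\infty$.

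\begin{theorem}[Lower bound for all factorings]\label{thm.lower}
For every $c$ there is $\gamma>0$ such that a random layer has the following properties with high probability.
\begin{enumerate}
\item[(a)] If all $\theta_i\le L/m-4$, then the layer is unsafe.
\item[(b)] If all $\theta_i\le L/m+n/m^6$, then for every $k\ge0$, every $k$-factoring and every $c$-local encoding, all refutations have size at least
\[
2^{\lfloor\gamma m/((k+1)\log n)\rfloor}.
\]
\end{enumerate}
\end{theorem}

Part (a) locates the border for a common threshold within a distance of $4$. For part (b), we place groups of $O((k+1)\log n)$ neurons on the vertices of an expander. For each edge we find two settings of an interval of inputs. One favours the group at one end, the other favours the group at the other end, and every shared counter has the same total on both. A refutation must then show that the edges cannot be oriented so that every vertex receives two thirds of its edges. This is hard for resolution.

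\begin{corollary}[Trade-off]\label{cor}
Take a random layer with $n\le m^{O(1)}$ and a common threshold $\theta$ with $L/m<\theta\le L/m+n/m^6$. Let $S_k$ be the least size of a refutation over all $k$-factorings and standard encodings. With high probability, for all $0\le k\le m$,
\[
\Omega\Big(\frac{m}{(k+1)\log m}\Big)-1\le\log S_k\le O\Big(\frac{m\log^2m}{k+1}\Big).
\]
\end{corollary}

This combines Theorem~\ref{thm.lower} with Theorem~\ref{thm.upper} for $\lambda_1=\dots=\lambda_m=1$. Our last result concerns the objective proposed in~\cite{cnhr}.

\begin{theorem}[Maximum saving]\label{thm.saving}
For every $c$ there is $\gamma>0$ such that a random layer has the following property with high probability. Let all $\theta_i\le L/m+n/m^6$. For the empty factoring, and for every $(m/2)$-factoring of maximum saving, all refutations of all $c$-local encodings have size at least $2^{\gamma m}$.
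\end{theorem}

\section{Evaluation of the Bounds}\label{sec.eval}

Table~\ref{tab} compares four ways of encoding the same verification problem. Its entries are proved bounds; we report no experiments.

\begin{table}
\centering
\begin{tabular}{|l|c|c|}
\hline
Factorings & \ Lower bound\ \ & \ Upper bound\ \ \\
\hline
none & $2^{\Omega(m)}$ & $2^{O(m\log^2m)}$\\
best $\lfloor\sqrt m\rfloor$-factoring & $2^{\Omega(\sqrt m/\log m)}$ & $2^{O(\sqrt m\log^2m)}$\\
$(m/2)$-factoring of maximum saving & $2^{\Omega(m)}$ & \\
$(m/2)$-factoring of Theorem~\ref{thm.upper} & & $2^{O(\log^2m)}$\\
\hline
\end{tabular}
\vspace{1mm}
\caption{Refutation sizes in the setting of Corollary~\ref{cor}.}\label{tab}
\end{table}

The short proof in the last row need not be given to the solver. With binary numbers its clauses have $O(\log^2m)$ literals. Clause learning with random decisions and frequent restarts refutes an $N$-variable CNF in expected time $N^{O(w)}$ if the CNF has a refutation of width $w$~\cite{aft}. Such a solver therefore takes quasi-polynomial time on the last row and time $2^{\Omega(m)}$ on the first and third.

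The lower bounds also apply to some deeper networks. Suppose that $W$ is the first layer, that its activations $[\out_i\ge\theta_i]$ are computed as in Definition~\ref{def.std}, and that the pattern in which all neurons fire leads to a risky output. Fix the activations and all later variables to their values on this pattern. What remains is a local encoding of $\phi_{risk}$, and fixing variables does not enlarge a refutation.

\section{Related Work}\label{sec.related}

The closest work is~\cite{cnhr}, from which we take the notions of factoring and saving. Narodytska et al.~\cite{naro} concentrate on the encoding of single neurons. Later verifiers add native reasoning about neuron constraints~\cite{jia,yang}. Common subsums are also extracted in constraint programming~\cite{savile}. Wynn~\cite{wynn} observed experimentally that the size of a cardinality encoding is a poor predictor of solving time. We know of no earlier trade-off between proof size and the number of shared counters.

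Chew et al.~\cite{chew} prove resolution lower bounds for parity constraints encoded in different orders. Our counters all use the same order, so the hardness has another source. Alekhnovich et al.~\cite{abrw} allow arbitrary extension variables that are local to one constraint of a sparse system. In a fully connected layer, however, each constraint mentions every input.

Resolution with unrestricted counters is closely related to the system R(lin) of Raz and Tzameret~\cite{rt}. Their lower bound, like that of Kraj\'{\i}\v{c}ek~\cite{kra}, limits the number of linear forms in a clause, and ours does not. Recent lower bounds of Braun~\cite{braun} and Pang~\cite{pang} treat equations modulo a prime rather than exact integer counts.

Our proofs use several known ideas. Lemma~\ref{lem.orient} adapts the small-restriction switching argument of Segerlind, Buss and Impagliazzo~\cite{sbi} and the expansion argument of Ben-Sasson and Wigderson~\cite{bw}. Adjusting a solution of a random integer program with columns of small reduced cost goes back to Dyer and Frieze~\cite{df}. The collision argument in Lemma~\ref{lem.typ} is that of Siegel's lemma.

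\section{Conclusions}\label{sec.concl}

For random layers with many inputs and thresholds just above the border, we have determined the effect of $k\le m$ factorings on resolution, up to logarithmic factors in the exponent. The gain can be exponential, and maximizing the saving can miss it. This suggests choosing factorings from the dual solution of a relaxation.

Several restrictions remain. The exponent $12$ has not been optimized, and the case $n=O(m)$ is open. The lower bounds do not cover trained weights, counters that reorder their inputs, carry-save adder trees, or solvers that go beyond resolution, for instance by Gaussian elimination. It is also open how much factoring helps on typical properties that linear programming cannot prove.

\section*{Appendix - Proof of Theorems}

\subsection*{Theorem~\ref{thm.upper} (Upper bound)}

Fix a standard encoding. The code of a number is \emph{valid} if it represents an integer between $0$ and the number of literals being counted. From valid operands, unit propagation computes the output of an adder or comparator.

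A \emph{fact} about $q$ numbers is a statement about their values. It is recorded by one clause for each tuple of valid codes that violates it, hence by at most $(n+1)^q$ clauses. To derive a fact means to derive these clauses or subclauses of them. We regard the inputs as one-bit numbers.

\begin{lemma}\label{lem.infer}
After an initial derivation of size $n^{O(1)}$, the following holds. Suppose that a fact follows from derived facts and from constraints of adders and comparators, and that all of these together mention $q$ numbers. Then it can be derived in $n^{O(q)}$ steps.
\end{lemma}

\begin{proof}
To \emph{read} a number, query its variables in order. In the unary case, stop if a $1$ follows a $0$. This is a decision tree with $O(n^2)$ leaves, each giving a valid code or exhibiting an invalid one.

We use the usual translation of decision trees into resolution. Suppose a tree starts from a partial assignment, and unit propagation finds a conflict at each leaf. Then a clause falsified by the starting assignment has a derivation with $n^{O(1)}$ steps per leaf.

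The initial derivation excludes the invalid leaves of all numbers, in topological order. Start from an invalid leaf and read the two operands. Either an operand is invalid, which has been excluded, or propagation through the adder gives a conflict.

To derive a fact, start from a tuple that violates it and read the remaining numbers. At each leaf a code is invalid, a derived fact is violated, or an adder or comparator constraint fails. Each case gives a conflict. \qed
\end{proof}

With binary numbers these derivations involve only $O(q\log n)$ variables at a time. This gives the width bound used in Section~\ref{sec.eval}.

For a unit $u$, let $\val(u)$ be twice its root number minus the size of its support. The intended value of $\val(u)$ is $\langle u,x\rangle$.

\begin{lemma}\label{lem.lin}
For units $u_1,\dots,u_q$ and reals $\sigma_1,\dots,\sigma_q$, the fact
\[
\sum_s\sigma_s\val(u_s)\le\Big\|\sum_s\sigma_su_s\Big\|_1
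\]
can be derived in $n^{O(q)}$ steps. If $\sum_s\sigma_su_s=0$, then so can $\sum_s\sigma_s\val(u_s)=0$.
\end{lemma}

\begin{proof}
At each node of the tree, derive the inequality for the units restricted to the leaves below that node. At a leaf it holds for both values of the input. At an inner node it is the sum of the inequalities of the children, so Lemma~\ref{lem.infer} applies with $3q$ numbers. For the equation, apply this to $\sigma$ and $-\sigma$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm.upper}]
Let $D=\lfloor\log(m\Lambda)\rfloor+1$ and $K=\lfloor k/(12D)\rfloor$.

If $K=0$, use no factoring. Lemma~\ref{lem.lin} with $\sigma=\lambda$ contradicts the comparators, by~\eqref{eq.farkas}. The refutation has size $n^{O(m)}$, which suffices because $k+1\le12D$.

Now let $K\ge1$. Split the neurons into $K$ sets of size at most $\lceil m/K\rceil=O(mD/k)$, and merge these sets along a binary tree. For each of the $2K-1$ sets $P$ in this tree, write
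\[
f_P:=\sum_{i\in P}\lambda_iw_i=\sum_{s=0}^{D-1}2^sd_{P,s},\qquad d_{P,s}\in\{0,\pm1\}^n,
\]
using the sign and the binary digits of each coordinate. There are at most $2KD\le k/6\le m/6$ digit vectors. Assign pairwise disjoint triples of neurons to them.

Consider a digit vector $d$ and its triple. For each $j$ with $d_j\ne0$, choose a pair in the triple whose weights agree at $j$. Classify $j$ by this pair and by whether the common weight is $d_j$ or $-d_j$. Each of the at most six classes, together with its pair, is a factoring, and $d$ is a signed sum of their shared units.

Altogether we obtain a $k$-factoring. Every neuron has at most five units, and every $f_P$ is a linear combination of at most $6D$ shared units. Let $\val(f_P)$ be the same combination of their values. We derive, from the leaves of the merging tree upwards,
\begin{equation}\label{eq.partial}
\val(f_P)\ge\sum_{i\in P}\lambda_i\theta_i .
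\end{equation}
At a leaf $P$, Lemma~\ref{lem.lin} gives $\val(f_P)=\sum_{i\in P}\lambda_i\sum_u\val(u)$, where $u$ ranges over the units of neuron $i$. The final adders and comparators of these neurons then give~\eqref{eq.partial}, by Lemma~\ref{lem.infer}. If $P$ has children $P'$ and $P''$, Lemma~\ref{lem.lin} gives $\val(f_P)=\val(f_{P'})+\val(f_{P''})$, and~\eqref{eq.partial} follows. At the root, Lemma~\ref{lem.lin} also gives $\val(f_P)\le\|f_P\|_1$. By~\eqref{eq.farkas} this contradicts~\eqref{eq.partial}.

We used the lemmas $O(m)$ times, each time with $q=O(mD/k+D)=O(mD/k)$. \qed
\end{proof}

\subsection*{Theorem~\ref{thm.lower} (Lower bound for all factorings)}

We first prove that a problem about graph orientations is hard, and then embed it into a random layer. Constants may depend on $c$.

\subsubsection*{Orienting an expander.}
Fix an even $\Delta\ge\max\{2000,10(c+1)\}$. By Friedman's theorem~\cite{fri}, for every large $r$ there is a simple $\Delta$-regular graph $G$ on $r$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt\Delta+1\le\Delta/20$. By the expander mixing lemma, a vertex set $X$ spans at most $(\Delta|X|/r+\Delta/20)|X|/2$ edges. Hence
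\begin{equation}\label{eq.exp}
|X|\le r/20\quad\Longrightarrow\quad X\text{ spans at most }\Delta|X|/20\text{ edges.}
\end{equation}
A total or partial orientation of $G$ \emph{serves} a vertex if at least $2\Delta/3$ edges point to it. No orientation serves all vertices.

\begin{lemma}\label{lem.orient}
Let $r$ be large, and let $\Phi$ be a CNF with at most $c$ literals per clause. Suppose that each variable $\xi$ is given a value $\xi(z)$ for every orientation $z$ of $G$, such that:
\begin{enumerate}
\item $\xi(z)$ depends only on a set $\scope(\xi)$ consisting of all edges at one vertex, the \emph{centre} of $\xi$, and at most $c$ further edges.
\item For each clause there is a vertex such that the clause is true whenever $z$ serves this vertex.
\end{enumerate}
Then every refutation of $\Phi$ has size $2^{\Omega(r)}$.
\end{lemma}

\begin{proof}
A \emph{term} of a literal on $\xi$ is an orientation of $\scope(\xi)$ that serves the centre and makes the literal true. Let $\mathcal D(C)$ be the set of terms of the literals of a clause $C$. A \emph{piece} is the restriction of a term to some of its edges.

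\smallskip\noindent\emph{Step 1: a random partial orientation.}
Call a partial orientation \emph{tame} if every vertex is served or has at most $c+1$ oriented edges. Select each edge independently with probability $1/2$ and orient it at random. Let $\rho$ be the union of the tame connected components of the selected edges. Then $\rho$ is tame.

Let $\tau$ be a nonempty piece of a term with centre $v$. If $\tau$ has an edge at $v$, let $\hat\tau$ be $\tau$ together with all edges at $v$, oriented as in the term. Otherwise let $\hat\tau=\tau$. In both cases $\hat\tau$ is tame.

Let $E_\tau$ be the event that, among all edges touching a vertex of $\hat\tau$, exactly those of $\hat\tau$ are selected, with the same directions. On this event the components of $\hat\tau$ are components of the selected edges, so $\tau\subseteq\rho$. Its probability is at least $p:=4^{-2\Delta(\Delta+c)}$. Call two pieces \emph{far} if their vertex sets have distance at least $4$. The events of pairwise far pieces depend on disjoint sets of edges, so they are independent.

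\smallskip\noindent\emph{Step 2: decision trees.}
A decision tree querying edges outside $\rho$ \emph{decides} a set $\mathcal D$ of pieces if, at each leaf, $\rho$ together with the answers either contains a member of $\mathcal D$ or disagrees with every member. We claim that for each $j$ there is a constant $b_j$ with the following property. If all pieces in $\mathcal D$ have at most $j$ edges and $t\ge1$, then with probability at least $1-e^{-t}$ some tree of depth at most $b_jt$ decides $\mathcal D$.

This is trivial if $\mathcal D$ is empty or contains the empty piece, and so it holds for $j=0$. Otherwise take a maximal family of pairwise far members of $\mathcal D$. If the family has at least $t/p$ members, then $\rho$ contains one of them with probability at least $1-e^{-t}$.

If it has fewer, let $Q$ consist of all edges touching a vertex within distance $3$ of the family. Then $|Q|\le bt$ for a constant $b$. By maximality every member of $\mathcal D$ has an edge in $Q$. For each of the $2^{|Q|}$ orientations of $Q$, discard the pieces that disagree with it and remove the edges of $Q$ from the others. Apply induction to each resulting set, with $t+|Q|$ in place of $t$. The total failure probability is at most $2^{|Q|}e^{-t-|Q|}\le e^{-t}$. Query the edges of $Q$ outside $\rho$, and continue with the appropriate tree. This proves the claim with $b_j=b+(1+b)b_{j-1}$.

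Put $h=r/50$ and $t=h/b_{\Delta+c}$. Suppose that $\Phi$ has a refutation of size less than $e^t$. By a union bound we can fix $\rho$ such that $\mathcal D(C)$ is decided in depth at most $h$ for every clause $C$ of the refutation.

\smallskip\noindent\emph{Step 3: answering queries.}
For a partial orientation $\alpha$ of edges outside $\rho$, let $\mu(\alpha)\ge1$ be the least size of a vertex set $X$ such that no extension of $\rho\cup\alpha$ serves all of $X$. We claim that
\begin{equation}\label{eq.mu}
\mu(\alpha)\le r/20\quad\Longrightarrow\quad|\alpha|>2\mu(\alpha).
\end{equation}
Take a smallest such $X$ and a vertex $v\in X$. By minimality $\rho$ does not serve $v$, so $\rho$ orients at most $c+1\le\Delta/10$ of its edges. Also, fewer than $2\Delta/3$ edges at $v$ are unoriented by $\rho\cup\alpha$ and leave $X$. Otherwise we could serve $X\setminus\{v\}$ and then point these edges to $v$. Thus more than $\Delta/3$ edges at $v$ lie in $\rho$, in $\alpha$ or inside $X$. Summing over $v$ and using~\eqref{eq.exp} gives
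\[
\Delta|X|/3<\Delta|X|/10+2|\alpha|+\Delta|X|/10 .
\]
So $|\alpha|>\Delta|X|/15$, which proves~\eqref{eq.mu}.

Call $\alpha$ \emph{good} if $\mu(\alpha)>r/20$. The empty orientation is good by~\eqref{eq.mu}, and restrictions of good orientations are good. Moreover, a good $\alpha$ with $|\alpha|+1\le r/20$ has a good extension to any further edge. Indeed, its two extensions satisfy $\mu(\alpha_0)+\mu(\alpha_1)\ge\mu(\alpha)$. One of them has $\mu>r/40$, and it is good by~\eqref{eq.mu}.

\smallskip\noindent\emph{Step 4: walking through the refutation.}
We maintain a clause $C$ and a good $\alpha$ with $|\alpha|\le h$ such that $\rho\cup\alpha$ disagrees with all of $\mathcal D(C)$. We start with the empty clause and $\alpha=\emptyset$. All extensions below have at most $2h+(c+1)(\Delta+c)\le r/20$ edges, so they can be kept good.

Suppose $C$ is obtained by resolving on $\xi$. Extend $\alpha$ until $\scope(\xi)$ is oriented. This makes the literal on $\xi$ false in one premise $C'$, so $\rho\cup\alpha$ disagrees with all of $\mathcal D(C')$. Extend $\alpha$ further along the decision tree for $\mathcal D(C')$. At the leaf reached, $\rho$ and the answers cannot contain a term, so they disagree with every term. Keep only these answers as the new $\alpha$, and move to $C'$.

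Eventually $C$ belongs to $\Phi$. Extend $\alpha$ to the scopes of its variables and to all edges at the vertex given by condition~2. Since $\alpha$ is good, every vertex whose edges are all oriented is served. Hence some literal of $C$ is true, and the centre of its variable is served. So $\rho\cup\alpha$ contains a member of $\mathcal D(C)$, a contradiction. \qed
\end{proof}

\subsubsection*{Typical layers.}
From now on $m$ is even and large, $m^{12}\le n\le2^m$ and $\eta=\sqrt{nm}$. Cut the inputs into \emph{blocks} of $m^4$ consecutive positions, leaving a shorter remainder. A column of $W$ is \emph{balanced} if its entries sum to zero. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. A \emph{$(p,q)$-switch} is a vector $\delta\in\{0,\pm1\}^n$, supported on balanced columns, with
\[
W\delta=2(\mathbf e_p-\mathbf e_q).
\]
It is \emph{on} if $x=\delta$ on its support and \emph{off} if $x=-\delta$ there. Let $x^*_j\in\{0,\pm1\}$ be the sign of the sum of column $j$.

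\begin{lemma}\label{lem.typ}
With high probability a random layer is \emph{typical}, in the following sense.
\begin{enumerate}
\item[(T1)] Every block supports a $(p,q)$-switch for all $p\ne q$.
\item[(T2)] $|\langle w_i,x^*\rangle-L/m|\le2\eta$ for all $i$.
\item[(T3)] For every set $I$ of at least two neurons, the set $A(I)$ of columns on which they all agree satisfies $\big||A(I)|-2^{1-|I|}n\big|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a block and $p\ne q$. Call column $j$ \emph{suitable} if $w_{pj}=-w_{qj}$ and its other entries sum to zero. This has probability at least $1/(2\sqrt{2m})$. By the Chernoff bound the block has at least $m^3$ suitable columns, except with probability $e^{-\Omega(m^3)}$. Condition on all rows other than $p,q$ and on the products $w_{pj}w_{qj}$. This determines the suitable columns, while the entries $w_{pj}$ remain independent and uniform.

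Split the suitable columns into $\lfloor m^3/s\rfloor$ or more disjoint sets of size $s=\lceil2m\log m\rceil$. Since $2^s>(2s+1)^{m-2}$, each set has two distinct subsets with equal sums in all rows other than $p,q$. Let $\delta\ne0$ be the difference of their indicator vectors, chosen using only the conditioned data. Its support has even size $s'\le s$, because $s'$ signs sum to zero.

Now $\delta$ is a $(p,q)$-switch if $\langle w_p,\delta\rangle=2$. This has probability $\binom{s'}{s'/2+1}2^{-s'}\ge1/(3\sqrt s)$, independently for the different sets. All sets fail with probability $\exp(-\Omega((m/\log m)^{3/2}))$. A union bound over at most $m^22^m$ choices of block and pair proves (T1).

Each $\langle w_i,x^*\rangle$ is a sum of $n$ independent terms in $[-1,1]$, and its mean does not depend on $i$. By Hoeffding's inequality all these sums are within $\eta$ of that mean, except with probability $2me^{-m/2}$. Their average is $L/m$, which proves (T2). The same inequality shows that (T3) fails with probability at most $2^m\cdot2e^{-2m}$. \qed
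\end{proof}

Fix a typical layer, and one switch for each block and each pair $(p,q)$. Put $B=\lfloor n/(2m^5)\rfloor$ and \emph{reserve} the last $(m-1)B$ blocks. At least $n/(3m^4)$ blocks remain.

\begin{lemma}\label{lem.level}
Let $Z$ be a set of balanced columns outside the reserved blocks, and let $\tau_1,\dots,\tau_{m-1}$ be within $n/(2m^5)$ of $L/m$. The inputs outside $Z$ can be fixed so that the sums $R_i=\sum_{j\notin Z}w_{ij}x_j$ satisfy
\[
\tau_p\le R_p<\tau_p+4\quad(p<m),\qquad\sum_{i=1}^mR_i=L .
\]
\end{lemma}

\begin{proof}
Give each $p<m$ its own $B$ reserved blocks, and take the $(p,m)$-switch in each. On unbalanced columns put $x_j=x_j^*$. This ensures $\sum_iR_i=L$, however the balanced columns are set.

Set the balanced columns outside $Z$ and outside the chosen switches so that they contribute at most $\eta$ in absolute value to each neuron. Random signs do this with positive probability. By (T2), each neuron has now received a value within $3\eta$ of $L/m$.

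The switches of $p$ can add any of $-2B,-2B+4,\dots,2B$ to neuron $p$, and they affect no other neuron except $m$. This suffices, since $2B\ge n/(2m^5)+3\eta+4$ for $n\ge m^{12}$. \qed
\end{proof}

\subsubsection*{Embedding the graph.}
Put $a=\lceil n/m^6\rceil$ and $\theta=L/m+a$. Let $g$ satisfy $m/2\le rg\le m-1$. Give each edge of $G$ its own \emph{zone} of $2ga$ consecutive unreserved blocks. There is room, since $\Delta rga\le2\Delta n/m^5$.

Assign disjoint groups $P_v\subseteq\{1,\dots,m-1\}$ of $g$ neurons to the vertices of $G$. For an edge $e=\{u,v\}$ let $U_e=P_u\cup P_v$. In increasing order, give each $p\in U_e$ the $(p,m)$-switches of the next $a$ blocks of the zone of $e$. A vector $y\in\{0,1\}^{U_e}$ sets these switches: those of $p$ are on if $y_p=1$ and off otherwise. Their total contribution to $Wx$ is
\begin{equation}\label{eq.zone}
2a\sum_{p\in U_e}(2y_p-1)(\mathbf e_p-\mathbf e_m).
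\end{equation}

\begin{lemma}\label{lem.embed}
For each edge $e=\{u,v\}$, let $y^{e,u},y^{e,v}\in\{0,1\}^{U_e}$ have equal Hamming weight, and let them be within Hamming distance $g/20$ of the indicator vectors of $P_u$ and $P_v$, respectively. Let an orientation $z$ set the switches of each edge $e$ by $y^{e,v}$, where $v$ is the head of $e$. The other inputs can be fixed, independently of $z$, so that the resulting input $x(z)$ has these properties.
\begin{enumerate}
\item If $i\in P_v$ and $z$ serves $v$, then $\out_i(x(z))\ge\theta$. If $i$ is in no group, then $\out_i(x(z))\ge\theta$ for all $z$.
\item The prefix sum of $w_i$ at position $t$ depends only on the edge whose zone contains $t$, if there is one, and on the edges at $v$ if $i\in P_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq.zone} and the equality of Hamming weights, reversing $e$ does not change the total contribution of its zone to any neuron outside $U_e$. This gives property~2.

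For $p\in P_v$, let $\beta_p$ count the edges $e$ at $v$ with $y^{e,v}_p=0$. If $v$ is served, at least $2\Delta/3-\beta_p$ edges at $v$ contribute $+2a$ to neuron $p$, and the others contribute at least $-2a$. So the switches give $p$ at least
\[
\psi_p:=2a\Delta/3-4a\beta_p .
\]
Put $\psi_p=0$ if $p<m$ is in no group. Since $\sum_{p\in P_v}\beta_p\le\Delta g/20$, we have
\[
\sum_{p<m}\psi_p\ge\Big(\frac23-\frac15\Big)a\Delta rg=\frac7{15}a\Delta rg .
\]
Each $y^{e,v}$ has weight at most $g+g/20$. By~\eqref{eq.zone}, the switches of all $\Delta r/2$ edges therefore give neuron $m$ at least $-a\Delta rg/10$.

Apply Lemma~\ref{lem.level} with $\tau_p=\theta-\psi_p$, where $Z$ is the union of the supports of the zone switches. This is allowed because $|\tau_p-L/m|\le(1+4\Delta)a\le n/(2m^5)$. Property~1 follows for all $p<m$. Finally, using $L=m(\theta-a)$, $\Delta\ge30$ and $rg\ge m/2$,
\begin{align*}
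\out_m(x(z))&\ge L-(m-1)(\theta+4)+\Big(\frac7{15}-\frac1{10}\Big)a\Delta rg\\
&\ge\theta-am-4m+5am\;\ge\;\theta .
\end{align*}
So property~1 holds for neuron $m$ as well. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm.lower}]
Assume that the layer is typical. For (a), apply Lemma~\ref{lem.level} with $Z=\emptyset$ and $\tau_p=L/m-4$. Then $\out_p\in[L/m-4,L/m)$ for $p<m$, and so $\out_m\ge L/m$.

For (b), fix a $k$-factoring and a $c$-local encoding. Put
\[
g=\lceil4000(k+1)\ln n\rceil,\qquad r=\lfloor(m-1)/g\rfloor .
\]
If $r$ is below the constant needed for Lemma~\ref{lem.orient}, then the claimed bound equals $1$ for small enough $\gamma$. Otherwise $rg\ge m/2$. Fix $G$ and the zones, and choose the groups $P_v$ uniformly at random.

Consider an edge $e$. The \emph{signature} of $y\in\{0,1\}^{U_e}$ consists of its Hamming weight and the contribution of the switches of $e$, set by $y$, to each shared unit. There are at most $(2n+1)^{k+1}$ signatures. Let $\mathcal F_e$ be a largest class of vectors with equal signature, with ties broken by a fixed rule. Its density is at least $(2n+1)^{-(k+1)}$. It depends on the groups only through $U_e$, and not on how $U_e$ is split between the two ends of $e$.

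McDiarmid's inequality~\cite{mcd} says that a $1$-Lipschitz function on the uniform cube $\{0,1\}^N$ deviates from its mean by at least $s$, in a given direction, with probability at most $\exp(-2s^2/N)$. Apply it in both directions to the distance from a set $\mathcal F$. This gives, for $d\ge0$,
\[
\Pr[y\in\mathcal F]\cdot\Pr[\mathrm{dist}(y,\mathcal F)\ge d]\le\exp(-d^2/N).
\]
Hence at most a fraction $(2n+1)^{k+1}\exp(-g/800)$ of $\{0,1\}^{U_e}$ is farther than $g/20$ from $\mathcal F_e$.

Let $v$ be an end of $e$. Given $U_e$, the indicator vector of $P_v$ is uniform among the vectors of weight $g$. These form at least a fraction $1/(2g+1)\ge1/n$ of the cube. There are at most $n$ pairs $(e,v)$. So the probability that some such indicator vector is farther than $g/20$ from its class $\mathcal F_e$ is at most
\[
n^2(2n+1)^{k+1}n^{-5(k+1)}<1 .
\]
Fix groups for which this does not happen. For each edge $e=\{u,v\}$, choose $y^{e,u},y^{e,v}\in\mathcal F_e$ within distance $g/20$ of the two indicator vectors, and apply Lemma~\ref{lem.embed}.

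The two settings of a zone have the same signature. So on $x(z)$, the prefix sum of a shared unit at position $t$ depends only on the edge whose zone contains $t$, if there is one. A residual unit is $w_i$ minus shared units. By property~2 of Lemma~\ref{lem.embed}, each value $\xi(x(z))$ therefore depends only on the edges at one vertex and on at most $c$ further edges. By property~1 and $\theta_i\le\theta$, each clause is true whenever one particular vertex is served; for a neuron in no group any vertex will do. Lemma~\ref{lem.orient} gives size $2^{\Omega(r)}$, and $r=\Omega(m/((k+1)\log n))$. \qed
\end{proof}

\subsection*{Theorem~\ref{thm.saving} (Maximum saving)}

\begin{proof}
Assume that the layer is typical. We first determine the $(m/2)$-factorings of maximum saving.

By (T3), a factoring $(I,J)$ saves at most $(|I|-1)2^{1-|I|}n+m\eta$. This is at most $n/2+m\eta$, and at most $3n/8+m\eta$ if $|I|\ge4$. On the other hand, splitting the neurons into pairs $I$ and taking $J=A(I)$ saves at least $(m/2)(n/2-\eta)$. So an optimal solution falls short of $(m/2)(n/2+m\eta)$ by at most $m^2\eta<n/20$. It must therefore have exactly $m/2$ factorings, all with $|I|\le3$.

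Suppose two of them, $(I,J)$ and $(I',J')$, have a neuron in common. Then $J\cap J'=\emptyset$. But $A(I)\cap A(I')=A(I\cup I')$ has at least $n/16-\eta>n/20$ columns. Each is missing from $J$ or from $J'$, so the shortfall exceeds $n/20$, a contradiction. Thus the sets $I$ split the neurons into pairs, and optimality forces $J=A(I)$.

For a pair $\{i,i'\}$, the units of neuron $i$ are now $(w_i+w_{i'})/2$ and $(w_i-w_{i'})/2$. So each variable of a $c$-local encoding is determined by the prefix sums of the two rows of one pair at no more than $c$ positions. The same holds for the empty factoring, with any pairing.

Take as groups the $r=m/2-1$ pairs that do not contain neuron $m$, so that $g=2$. Let $y^{e,v}$ be exactly the indicator vector of $P_v$, and apply Lemma~\ref{lem.embed}. The two neurons of a pair lie either in the same group or both in no group. Hence the values $\xi(x(z))$ satisfy both conditions of Lemma~\ref{lem.orient}, and every refutation has size $2^{\Omega(m)}$. \qed
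\end{proof}

\end{document}
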